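# Resolution Requirements and the Error Exponent of Hierarchical Discretized Pursuit Nonlinear Learning Automata with Many Actions

Claude

*Autonomous unpublished manuscript*

Abstract—**Papadimitriou's epsilon-optimality theorem for the hierarchical discretized pursuit nonlinear (HDPN) automaton treats a fixed number $r$ of actions and gives no error rate. This paper strengthens the theorem for the same automaton, with $r$ a power of two and ties broken by a random labeling. If the reward probabilities are bounded away from 0 and 1, any fixed accuracy and confidence are attained with a resolution $n=O(r\log r)$. If the automaton keeps updating instead of halting, $n=O(r)$ suffices, which is the smallest possible order. If the optimal action is also separated by a fixed gap, a failure probability below a small multiple of $1/r$ requires $n=\Omega(r^2)$. Under the same two assumptions, the error exponent is found in closed form, with its exact leading constant, as $r$ and $n/(r^2\log r)$ tend to infinity. An explicit exponential error bound is proved for every stationary environment.**

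Index Terms—**Hierarchical learning automaton, pursuit learning algorithm, uniform epsilon-optimality, resolution parameter, error exponent**

## I. Introduction

A learning automaton repeatedly selects one of $r$ actions and receives a random reward or penalty. A pursuit automaton estimates the reward probabilities and shifts its choice probabilities toward the action with the highest estimate. In a discretized automaton [2], the size of a shift is set by a resolution parameter $n$. A larger resolution leaves more time for estimation but requires more updates before convergence.

The HDPN automaton of Papadimitriou [1] arranges two-action discretized subautomata in a binary tree and halves the resolution from each level to the next. The main theorem of [1] asserts that it is epsilon-optimal: in a fixed environment, its probability of failure vanishes as $n\to\infty$. The resolution chosen in relation (9) of [1] is at least $r^{2/e+(1+\log_2r)/2}$, where $e=0.01$. The proof also passes from a bound at each fixed time to a statement about all later times. Martin and Tilak [4] identified this gap in the standard argument for pursuit algorithms.

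Later work includes finite-time analyses of nonhierarchical pursuit [3], [6] and a corrected epsilon-optimality proof for its discretized form [5]. Other hierarchical pursuit automata, with different update rules, are studied in [7]–[9]. To my knowledge, these works give neither an accuracy guarantee for the HDPN that is uniform in $r$ nor its error exponent. Sample-optimal identification of a good action is possible by other algorithms [10]. The subject here is the resolution that the HDPN itself needs.

This paper shows that there are two regimes when the reward probabilities are bounded away from 0 and 1. At fixed confidence, a linear or nearly linear resolution suffices. The reason is that few actions can be deprived of samples early, and the optimal action is unlikely to be one of them. At very high confidence and with a fixed gap, the resolution must be quadratic, because the optimal action may be shut out by its sibling. This event determines the error exponent to leading order.

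Section II describes the automaton, and Section III fixes the notation. Section IV states the theorem. Section V derives consequences for the choice of resolution, and Section VI concludes. The proofs are in the Appendix.

## II. The HDPN Learning Automaton

### A. The Learning Algorithm

There are $r=2^N$ actions, $N\ge1$. Each selection of action $i$ is rewarded independently with probability $d_i$. A trial period selects every action $Z\ge1$ times. The estimate of an action is its observed fraction of rewards, and the *leader* is the action with the highest estimate.

The actions occupy the leaves of a complete binary tree. Each internal node is a subautomaton, initially in its middle state. An iteration draws a path from the root, tries the action at its end, and revises that action's estimate. A penalty changes no subautomaton. A reward causes an *update*: each subautomaton on the path to the leader moves one step toward it, unless it is already in that end state. We say that the update *pursues* the leader.

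### B. The Output Function

Let $y\in[-1,1]$ be the displacement of a subautomaton toward one of its children, scaled so that the end states are $\pm1$. That child is chosen with probability $f(y)/2$, where

$$f(y)=\begin{cases}(1+y)^e,&y\le0,\\ 2-(1-y)^e,&y\ge0.\end{cases}$$

This is the output function of [1]. We allow any exponent $e\in(0,1]$, and always write the exponential function as $\exp$.

### C. The Resolution Parameters

The root has resolution $n=rm$, where $m$ is a positive integer. Number the levels by height $j=0,\dots,N-1$, starting from the parents of the leaves. At height $j$, each end state is $2^jm$ steps from the middle. If $y_j$ is the displacement toward $i$ of its ancestor at height $j$, then action $i$ has probability

$$p_i=\frac1r\prod_{j=0}^{N-1}f(y_j).\tag{1}$$

### D. The Positioning of the Actions

After the trial period, the actions are sorted by their estimates and positioned as in [1]. We use only two properties of this rule: it depends only on the observations, and it makes the first and last actions siblings.

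No rule for ties is given in [1]. We assign the labels $1,\dots,r$ uniformly at random before the trial period. All ties, in sorting and in choosing the leader, favor the smaller label.

## III. Formal Definitions

Time $t$ counts the iterations after the trial period. After $t$ iterations, $p(t)$ is the probability vector, $d_i'(t)$ is the estimate of $i$, and $K(t)$ is the number of updates. The number of selections of $i$, including the trial, is $R_i(t)$. Write $p^{(k)}$ for the vector after $k$ updates, and $\bar d^{(k)}=\sum_ip_i^{(k)}d_i$.

Let $b$ be an optimal action, let $a$ be a best action among the others, and let $D=\sum_id_i$. Given $\varepsilon\in(0,1)$, action $i$ is *bad* if $d_i\le d_b-\varepsilon$. We assume $d_b\ge\varepsilon$, since otherwise no action is bad. The environment is *$\varepsilon$-separated* if every $i\ne b$ is bad. It is *$\alpha$-regular* if every $d_i$ lies in $[\alpha,1-\alpha]$.

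There are two modes of operation.

1. In the *halting* mode, the vector is frozen as soon as the pursued action has probability one. This is the algorithm listed in [1]. Halting requires at least $n/2\ge m$ updates.
2. In the *running* mode, the update rule is applied forever.

The automaton *fails* if the bad actions have positive total probability for infinitely many $t$. The failure probabilities in the two modes are $P_{\rm halt}$ and $P_{\rm run}$. In an $\varepsilon$-separated environment, success means that $p_b(t)=1$ for all large $t$.

Let $\mathrm{kl}$ denote the relative entropy of Bernoulli laws, and put

$$\gamma(\theta,d)=1-\exp(-\mathrm{kl}(\theta,d))=1-\Big(\frac d\theta\Big)^{\theta}\Big(\frac{1-d}{1-\theta}\Big)^{1-\theta}.$$

The Bretagnolle–Huber inequality [11] states, for Bernoulli laws, that

$$\gamma(\theta,d)\ge(\theta-d)^2.\tag{2}$$

Finally, define

$$F(u)=(1-u)^e\prod_{j=1}^{N-1}\big(2-(1-2^{-j}u)^e\big),\qquad \kappa=\int_0^1F(u)\,du,$$

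$$\beta=1+2eN,\qquad q=2^{-1/(1-2^{-e})}.$$

Lemma 1 gives $1/(1+e)\le\kappa\le1$. Thus $0.99<\kappa\le1$ for the exponent used in [1].

## IV. Uniform Epsilon-Optimality and the Error Exponent

**Theorem:** Fix $e\in(0,1]$, $Z\ge1$, $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2)$. Let $r=2^N$ and $n=rm$, and let $P$ denote either failure probability.

**(a)** In every stationary environment,

$$P_{\rm run}\le\exp\Big(-\frac{\kappa m\,\gamma(d_b-\varepsilon,d_b)}{\min\{D+\beta,r\}}\Big),\qquad P_{\rm halt}\le r\exp\Big(-\frac{\varepsilon^2n}{8r^2}\Big).$$

If the environment is $\varepsilon$-separated, the automaton converges to $b$ within $n/2+2m$ updates with probability at least $1-r\exp(-\varepsilon^2n/(8r^2))$.

**(b)** In every $\alpha$-regular environment,

$$P_{\rm run}\le C\Big(\frac rn\Big)^{c},\qquad P_{\rm halt}\le C\Big(\frac rn\Big)^{c}+r\exp\Big(-\frac{q\varepsilon^2n}{4r}\Big),$$

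where $c=\varepsilon^2/(128\ln(1/\alpha))$ and $C$ depends only on $\alpha$ and $Z$.

**(c)** In every $\alpha$-regular, $\varepsilon$-separated environment,

$$P\ge\frac{\alpha^{2Z}}r\exp\Big(-\frac{12n}{\alpha r^2}\Big).$$

**(d)** Uniformly over $\alpha$-regular, $\varepsilon$-separated environments, as $r\to\infty$ and $n/(r^2\ln r)\to\infty$,

$$\ln\frac1P=(1+o(1))\,\frac{\kappa\,\gamma(d_a,d_b)}{rD}\,n.\tag{3}$$

For a fixed environment of this kind with $D>\beta+1$, every limit point of $n^{-1}\ln(1/P_{\rm run})$ as $n\to\infty$ lies between

$$\frac{\kappa\gamma(d_a,d_b)}{r(D+\beta)}\quad\text{and}\quad\frac{\kappa\gamma(d_a,d_b)}{r(D-\beta-1)}.\tag{4}$$

*Proof:* See the Appendix.

Part (a) contains the epsilon-optimality theorem of [1], with one necessary correction. The time $t_0$ in that theorem must be allowed to depend on $n$, because $p_b(t)\to1/r$ as $n\to\infty$ for fixed $t$.

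## V. Consequences for the Resolution Parameter

Fix $\varepsilon$ and a failure probability $\delta$. By (b), $\alpha$-regular environments require only $n=O(r\log r)$ in the halting mode and $n=O(r)$ in the running mode. No gap is needed. The second order is optimal, since the automaton is defined only for $n\ge r$.

Now suppose that the environment is also $\varepsilon$-separated and that $\delta\le\alpha^{4Z}/r^2$. By (c), $n\ge(\alpha/24)r^2\ln(1/\delta)$ is necessary. By (a), $n\ge12\varepsilon^{-2}r^2\ln(1/\delta)$ is sufficient. For still smaller $\delta$, the worst-case constant can be identified.

**Corollary:** In either mode, let $n^*$ be the least resolution such that $P\le\delta$ for all $n\ge n^*$ and all $\varepsilon$-separated environments with $r$ actions. For fixed $e,Z,\varepsilon$, as $r\to\infty$ and $\ln(1/\delta)/\ln r\to\infty$,

$$n^*=(1+o(1))\frac{\Lambda(\varepsilon)}{\kappa}\,r^2\ln\frac1\delta,\qquad \Lambda(\varepsilon)=\max_{0\le x\le1-\varepsilon}\frac{x}{\gamma(x,x+\varepsilon)}.$$

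Moreover, $\varepsilon^2\Lambda(\varepsilon)\to8/27$ as $\varepsilon\to0$.

The quadratic cost comes from halving the resolution at each level.

**Proposition:** Suppose that every subautomaton is instead given the same even resolution $n$. Then $P\le r\exp(-\varepsilon^2n/(16r))$ in every stationary environment and in both modes.

As a numerical illustration of (4), consider the 64-action environment of [1] with $e=0.01$. It has $D=24.395$, $\beta=1.12$ and $\gamma(0.6,0.77)\approx0.0692$. The limit points of $n^{-1}\ln(1/P_{\rm run})$ for the original automaton therefore lie between $4.1\times10^{-5}$ and $4.9\times10^{-5}$.

## VI. Conclusion

In regular environments, the HDPN is epsilon-optimal uniformly in the number of actions at a linear or nearly linear resolution. With a fixed gap, very high confidence requires a quadratic resolution, and (3) gives the leading constant of the error exponent.

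Some questions remain open. The constants in (b) are not optimized, and $q$ is about $2^{-145}$ for $e=0.01$, so (b) describes orders of growth and is not a practical tuning rule. It also does not bound the number of iterations. I have not determined whether the halting mode needs the factor $\log r$, or the exact resolution between the two regimes.

## Appendix

Lemmas 1–3 are deterministic and hold for every sequence of pursued actions.

**Lemma 1:** For every action $i$ and every $k\le m$,

$$p_i^{(k)}\ge F(k/m)/r.$$

If all $k$ updates pursue the sibling of $i$, equality holds, and the two siblings have total probability at most $6/r$. Also, $F$ is decreasing and $(1-u)^e\le F(u)\le1$. Consequently,

$$\kappa m\le\sum_{k=0}^{m-1}F(k/m)\le\kappa m+1.\tag{5}$$

*Proof:* Since $F(1)=0$, it suffices to prove the lower bound for $k<m$. Let $ms_j$ be the number of updates through the ancestor of $i$ at height $j$, and let $ms_{-1}$ be the number that pursue $i$. No end state has been reached, so

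$$0\le s_{-1}\le s_0\le\dots\le s_{N-1}=k/m,\qquad y_j=2^{-j}(2s_{j-1}-s_j).$$

Put $\varphi=\ln f$ and $g(x)=e/(1-x)$. Differentiation gives $\varphi'(y)\le g(|y|)$, with equality for $y\le0$. Hence the functions $\Phi_j(s)=\varphi(-s)+\sum_{l=1}^j\varphi(2^{-l}s)$ satisfy

$$\Phi_j'(s)\le-g(s)+\sum_{l=1}^j2^{-l}g(s)=-2^{-j}g(s).\tag{6}$$

We prove by induction that $\sum_{l=0}^j\varphi(y_l)\ge\Phi_j(s_j)$. The case $j=0$ follows from $y_0\ge-s_0$. For $j\ge1$, write $z=s_{j-1}$ and $s=s_j$. Then

$$\varphi(2^{-j}s)-\varphi(y_j)=2^{1-j}\int_z^s\varphi'\big(2^{-j}(2x-s)\big)dx\le2^{1-j}\int_z^sg(|x-s/2|)\,dx.$$

For $w\ge0$, the set $\{x\in[z,s]:|x-s/2|>w\}$ has length at most $\min\{s-z,(s-2w)^+\}$. The set $\{x\in[z,s]:x>w\}$ has length $\min\{s-z,(s-w)^+\}$, which is no smaller. Since $g$ is increasing, the last integral is at most $\int_z^sg(x)dx$. By (6),

$$\varphi(2^{-j}s)-\varphi(y_j)\le\Phi_{j-1}(z)-\Phi_{j-1}(s).$$

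Thus $\Phi_{j-1}(z)+\varphi(y_j)\ge\Phi_j(s)$, which completes the induction.

Since $F=\exp\Phi_{N-1}$, the lower bound follows from (1). Relation (6) shows that $F$ decreases from $F(0)=1$, and $F(u)\ge(1-u)^e$ is immediate. If the sibling is always pursued, then $y_0=-k/m$ and $y_j=2^{-j}k/m$ for $j\ge1$, giving equality. As $f(y)\le1+y$ for $y\ge0$, the pair then has probability at most $(2/r)\prod_{j\ge1}(1+2^{-j})\le6/r$. ∎

**Lemma 2:** For $k\le m$, we have $|\bar d^{(k)}-D/r|\le\beta/r$.

*Proof:* For $y\in[0,1]$, let $\omega(y)=|f(\pm y)-1|=1-(1-y)^e$. This function is increasing and convex, and $\omega(0)=0$. The absolute displacements at height $j$ sum to at most $2^{-j}$. Their $\omega$-values therefore sum to at most $\omega(2^{-j})$.

Start with fair choices at all nodes, and install the actual probabilities one level at a time from the bottom. When height $j$ is changed, each of its nodes is reached with probability $2^{j+1}/r$. The law of the leaf thus changes by at most $2^j\omega(2^{-j})/r$ in total variation. This is $1/r$ for $j=0$. It is at most $2e/r$ for $j\ge1$, since $\omega(y)\le-e\ln(1-y)\le2ey$ on $[0,1/2]$. Sum over $j$ and use $0\le d_i\le1$. ∎

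The next proof uses the stopping argument familiar from weak-type martingale inequalities [12].

**Lemma 3:** For every $k$, at most $12k/m$ actions have $p_i^{(k)}<1/(2r)$.

*Proof:* Choose a leaf uniformly at random. Let $W_j$ be the number of updates through its ancestor at height $j$, divided by $2^jm$. For $j=-1$, use the leaf itself. Then $W_{N-1},\dots,W_0,W_{-1}$ is a nonnegative martingale that starts at $w=2k/n$ and satisfies $W_{j-1}\le2W_j$. We may assume $w\le1/4$, since otherwise $12k/m>r$.

Stop the martingale when it first exceeds $1/4$. This happens with probability at most $4w$. The stopped martingale is bounded by $1/2$, so the expected sum of its squared increments is at most $w/2$. That sum exceeds $1/4$ with probability at most $2w$.

Outside these two events, no ancestor has reached an end state. Hence $y_j=W_{j-1}-W_j$, and

$$|y_j|\le\tfrac14,\qquad\sum_jy_j\ge-\tfrac14,\qquad\sum_jy_j^2\le\tfrac14.$$

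Concavity of $x^e$ gives $f(y)\ge(1+y)^e$. Therefore $\ln(rp_i)\ge e\sum_j(y_j-y_j^2)\ge-1/2>-\ln2$. The exceptional leaves number at most $6wr=12k/m$. ∎

We use Ville's inequality: a nonnegative supermartingale with initial mean at most one ever reaches $x$ with probability at most $1/x$.

**Lemma 4:** Fix $i$ and $\theta\in(0,1)$ with $\theta\ne d_i$. Say that $i$ *deviates* at time $t$ if $(d_i'(t)-\theta)(\theta-d_i)\ge0$. Let $T(t)$ be one of

$$T_1=R_i(t),\qquad T_2=\sum_{s<t}p_i(s),\qquad T_3=\sum_{k<K(t)}p_i^{(k)},\qquad T_4=\sum_{k<K(t)}\frac{p_i^{(k)}}{\bar d^{(k)}},$$

where $T_4$ is allowed only if $\theta<d_i$. Then, for $w\ge0$,

$$\Pr\{i\text{ deviates at some }t\text{ with }T(t)\ge w\}\le\exp(-\gamma(\theta,d_i)w).$$

*Proof:* If $d_i\in\{0,1\}$, deviation is impossible. Otherwise, put

$$\gamma=\gamma(\theta,d_i),\quad M=1-\gamma,\quad\lambda=\ln\frac{\theta(1-d_i)}{d_i(1-\theta)},\quad Y(t)=\exp\big(\lambda R_i(t)(d_i'(t)-\theta)\big).$$

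Deviation implies $Y(t)\ge1$. A reward of $i$ multiplies $Y$ by $M\theta/d_i$, and a penalty multiplies it by $M(1-\theta)/(1-d_i)$. The mean multiplier is $M$, and $EY(0)=M^Z\le1$. Thus $YM^{-T_1}$ is a martingale of mean one, and $Y\exp(\gamma T_2)$ is a supermartingale. Since $M^{-1}\ge\exp\gamma$, Ville's inequality settles the first two cases.

For the other two, let $v=\sum_{j\ne i}p_jd_j$ and $x=\gamma p_i/(v+M\theta p_i)$, both evaluated before the iteration. Take $x=0$ if $p_i=0$. Multiply $Y$ by an additional factor $1+x$ whenever any action is rewarded. The resulting process is a martingale, because its mean multiplier is

$$1-\gamma p_i+x(v+M\theta p_i)=1.$$

Furthermore,

$$\ln(1+x)\ge\frac x{1+x}=\frac{\gamma p_i}{v+p_i(1-M(1-\theta))}.$$

The denominator is at most one. If $\theta<d_i$, then $\lambda<0$, so a penalty increases $Y$ and $M(1-\theta)\ge1-d_i$. The denominator is then at most $v+p_id_i=\bar d$. The martingale therefore dominates $Y\exp(\gamma T_3)$, and also $Y\exp(\gamma T_4)$ when $\theta<d_i$. Apply Ville's inequality. ∎

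The next lemma reduces failure to a boundary crossing by the estimate of $b$. This viewpoint is used for greedy procedures in [13], [14].

**Lemma 5:** Let $0<\eta<\varepsilon$ and $\theta=d_b-\varepsilon+\eta$. Let $\tau$ be a finite random time that is no later than the halting time. For the running process, let $B$ be the event that $d_b'(t)\le\theta$ for some $t\ge\tau$. Then

$$P_{\rm run}\le\Pr B,\qquad P_{\rm halt}\le\Pr B+(r-1)\exp\big(-\eta^2m\max\{q,1/r\}\big).$$

*Proof:* After each update, the pursued action has a positive choice probability and a positive estimate, and hence a positive reward probability. Initially $p_bd_b>0$. The running process therefore makes infinitely many updates almost surely.

Let $S$ be the set of actions pursued infinitely often. Eventually only actions of $S$ are pursued. A node with exactly one child leading to $S$ eventually chooses that child with certainty. Thus $\sum_{i\in S}p_i(t)=1$ for all large $t$.

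Outside $B$, a bad action $i\in S$ is selected only finitely often. Otherwise its estimate would tend to $d_i<\theta$, and it would cease to lead. The conditional Borel–Cantelli lemma then gives $\sum_tp_i(t)<\infty$. Since $p_i$ takes finitely many values, it is eventually zero. This proves the first bound. It also covers the halting mode on the event that no halt occurs.

Suppose that the automaton halts at action $i$ at update $K$. For $1\le k\le m$, the displacements toward $i$ after update $K-k$ satisfy $y_j\ge1-2^{-j}$. Hence

$$p_i^{(K-k)}\ge\prod_{j=0}^{N-1}\Big(1-\frac{2^{-je}}2\Big)\ge\max\{q,1/r\},$$

where we used $1-x/2\ge2^{-x}$ on $[0,1]$. If $i$ is bad and $B$ does not occur, then $d_i'\ge d_b'>\theta$ at the halt. Apply Lemma 4 with $T_3$, use (2), and sum over the bad actions. ∎

The following lower bound uses the change-of-measure method that is standard for bandit problems; see [15].

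**Lemma 6:** Consider $\alpha$-regular, $\varepsilon$-separated environments with $D>\beta+1$. Uniformly over these and in both modes, as $m/(r\ln r)\to\infty$,

$$\ln\frac1P\le(1+o(1))\frac{\kappa m\,\gamma(d_a,d_b)}{D-\beta-1}.$$

*Proof:* Fix $0<\eta\le\alpha/4$, and put $\gamma=\gamma(d_a-2\eta,d_b)$. Constants in $O(\cdot)$ depend only on $\alpha$.

*Step 1: An event that forces failure.* Let $E_0$ be the event that $a$ has label 1 and only rewards in the trial, while $b$ has label $r$ and only penalties. Then $\Pr E_0\ge\alpha^{2Z}/r^2$, and on $E_0$ these two actions are siblings.

For the running process, let $E$ be the event that $a$ leads at each of the first $m$ updates and that $d_a'>d_b'$ at all later times. On $E_0\cap E$, the probability of $b$ is zero from update $m$ onward, so both modes fail.

Let $\mathbb P$ be the law, given $E_0$, of the process that is forced to pursue $a$ at its first $m$ updates. It agrees with the true process as long as $a$ leads, so $\mathbb P(E)=\Pr(E\mid E_0)$. After $k<m$ forced updates, Lemmas 1 and 2 give

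$$p_b=\frac{F(k/m)}r,\qquad p_a+p_b\le\frac6r,\qquad v:=\sum_{i\ne b}p_id_i\ge\max\Big\{\frac\alpha2,\frac{D-\beta-1}r\Big\}.\tag{7}$$

*Step 2: A second law.* Define $\mathbb Q$ by modifying the iterations that begin with $k<m$ updates completed.

- If $k<\eta m$, the iteration is *early*. Selection is unchanged, $a$ is always rewarded, and $b$ is always penalized.
- If $\eta m\le k<m$, the iteration is *late*. Action $b$ is selected with probability $(1-\gamma)p_b/(1-\gamma p_b)$, and each $i\ne b$ with probability $p_i/(1-\gamma p_b)$. The reward probabilities of $a$ and $b$ are $d_a+2\eta$ and $d_a-2\eta$.

All other response laws are unchanged.

An early iteration has conditional relative entropy at most $(6/r)\ln(1/\alpha)$. Since $\ln(1-\gamma)+\mathrm{kl}(d_a-2\eta,d_b)=0$, a late iteration has conditional relative entropy

$$-\ln(1-\gamma p_b)+\frac{p_a\,\mathrm{kl}(d_a+2\eta,d_a)}{1-\gamma p_b}\le\frac{\gamma p_b}{1-\gamma p_b}+O(\eta^2/r).$$

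Under $\mathbb Q$, the expected wait for the next update is at most $1/v$ in the early stage and at most $(1-\gamma p_b)/v$ in the late stage. For $\eta m\ge1$, the chain rule together with (5) and (7) gives

$$\mathrm{KL}(\mathbb Q\Vert\mathbb P)\le\frac{\gamma(\kappa m+1)}{D-\beta-1}+O(\eta m/r).\tag{8}$$

*Step 3: The event is likely under $\mathbb Q$.* Put $\ell=\eta m/(4r)$. The first $\lceil\eta m\rceil$ iterations are early, and in them every action has probability at least $1/(2r)$ by Lemma 1. By the binomial Chernoff bound, every action is selected at least $\ell$ times in the early stage, except with probability $r\exp(-\ell/4)$.

The case $T_1$ of Lemma 4 uses only the response law of the action concerned, so it applies under $\mathbb Q$ to each $i\notin\{a,b\}$. After $\ell$ selections, all these actions keep estimates below $d_a+\eta$, except with probability $r\exp(-\eta^2\ell)$.

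Consider a random walk whose steps have mean $\eta$ and lie in an interval of length one. By Hoeffding's lemma and Ville's inequality, it ever falls $x$ or more below its starting point with probability at most $\exp(-8\eta x)$. At the end of the early stage, both

$$R_a(d_a'-d_a-\eta)\qquad\text{and}\qquad R_b(d_a-\eta-d_b')$$

are at least $\eta\ell$. During the late stage, each is such a walk, indexed by the selections of its action. If both stay positive, then $R_a(d_a'-d_a+\eta)\ge\eta\ell$ at update $m$, and this quantity is such a walk afterward. All three walks stay positive except with probability $3\exp(-8\eta^2\ell)$.

Outside these exceptional events, $a$ leads in the early stage because it has estimate 1 and label 1. It leads in the late stage because only its estimate exceeds $d_a+\eta$. Afterward $b$ is never selected, and $d_b'<d_a-\eta<d_a'$. Since $\ell/\ln r\to\infty$, it follows that $\mathbb Q(E)\to1$.

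*Step 4: Conclusion.* The data-processing inequality gives

$$\mathbb Q(E)\ln\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\Vert\mathbb P)+\ln2.$$

The main term in the lemma is at least $\varepsilon^2m/(2r)$. Relative to it, $\ln(1/\Pr E_0)$ is negligible and the last term of (8) is $O(\eta/\varepsilon^2)$. Finally, $\gamma\to\gamma(d_a,d_b)$ uniformly as $\eta\to0$. ∎

**Proof of part (a):** Let $\tau$ be the time of update $m$. By Lemmas 1 and 2, action $b$ has $T_4(\tau)\ge\kappa m/\min\{D+\beta,r\}$. Lemma 4 therefore bounds the event $B$ of Lemma 5 by

$$\Pr B\le\exp\Big(-\frac{\kappa m\,\gamma(d_b-\varepsilon+\eta,d_b)}{\min\{D+\beta,r\}}\Big).\tag{9}$$

Letting $\eta\to0$ proves the bound on $P_{\rm run}$. Taking $\eta=\varepsilon/2$, and using (2) and $\kappa\ge1/2$, proves the bound on $P_{\rm halt}$.

In the separated case, every action has $T_3(\tau)\ge m/(2r)$. Apply Lemma 4 to all actions with $\theta=d_b-\varepsilon/2$. With the stated probability, $b$ is pursued at update $m$ and at every later update. At time $\tau$, each ancestor of $b$ is at most $n/2+m$ steps from its end state toward $b$. ∎

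**Proof of part (b):** The case $m=1$ is trivial if $C\ge1$. For $m\ge2$, set

$$k=\Big\lceil\frac{\ln m}{8\ln(1/\alpha)}\Big\rceil,\qquad\tau=rk,\qquad s=2k+Z,\qquad\eta=\varepsilon/2.$$

Since $k\le m/2$, we have $\tau\le n/2$, and Lemma 5 applies. It remains to prove $\Pr B\le Cm^{-c}$.

Let $U$ be the set of labels whose probability is below $1/(2r)$ in more than half of the first $\tau$ iterations. By Lemma 3, at most $12\tau/m$ labels are below this value in any one of those iterations. Hence

$$|U|\le24rk/m.\tag{10}$$

We now exchange labels, a device used for bandit lower bounds in [16]. Let $H$ record the selected labels and their responses up to time $\tau$, including the trial. It determines $U$, and also the set $V$ of labels selected at most $s$ times. Since there have been $rk$ selections after the trial, $|V|\ge r/2$.

Let $\sigma(x)$ be the action with label $x$. The positioning and all selection probabilities are functions of the observed history. Given $H$, the probability of an assignment $\sigma$ is therefore proportional to

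$$\prod_xd_{\sigma(x)}^{\,u_x}(1-d_{\sigma(x)})^{w_x},$$

where $u_x$ and $w_x$ count the rewards and penalties of label $x$. For $x\in V$, the corresponding factor lies in $[\alpha^s,1]$. Exchanging the actions at two labels $x,y\in V$ thus shows that

$$\Pr\{\sigma(x)=b\mid H\}\le\alpha^{-2s}\Pr\{\sigma(y)=b\mid H\}.$$

Averaging over $y\in V$ bounds the left side by $2\alpha^{-2s}/r$. By (10), the label of $b$ belongs to $U\cap V$ with probability at most $48k\alpha^{-2s}/m$.

If this label is outside $V$, then $b$ has $T_1(\tau)>s$. If it is outside $U$, then $b$ has $T_2(\tau)\ge k/4$. Lemma 4 and (2) now yield

$$\Pr B\le2\exp(-\varepsilon^2k/16)+\frac{48k\alpha^{-4k-2Z}}m\le2m^{-c}+\frac{48k\alpha^{-4-2Z}}{\sqrt m}.$$

Since $k\le1+\ln m$ and $c<1/4$, the right side is at most $Cm^{-c}$. ∎

**Proof of part (c):** With probability at least $\alpha^{2Z}/r$, action $b$ has label $r$ and only penalties in the trial, while the action $i$ with label 1 has only rewards. These two actions are then siblings.

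Call an iteration *disruptive* if it selects $b$ or penalizes $i$. Until such an iteration occurs, $i$ is the leader. By Lemma 1, each iteration in this period and before update $m$ is disruptive with probability at most $6/r$. It gives a nondisruptive reward with probability at least $\alpha(1-p_b)\ge\alpha/2$. Hence $m$ updates occur before any disruption with probability at least

$$\Big(1+\frac{12}{\alpha r}\Big)^{-m}\ge\exp\Big(-\frac{12m}{\alpha r}\Big).$$

At that point $p_b=d_b'=0$. The estimate of $i$ stays positive forever, so $b$ is never pursued, and both modes fail. ∎

**Proof of part (d):** Replacing $\varepsilon$ by $d_b-d_a$ does not change the failure event. Part (a) then gives

$$\ln\frac1{P_{\rm run}}\ge\frac{\kappa m\gamma(d_a,d_b)}{D+\beta}.$$

Together with Lemma 6, this proves (4). Since $D\ge\alpha r$ and $\beta=O(\ln r)$, it also proves (3) in the running mode.

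For fixed $0<\eta<\varepsilon$, Lemma 5 and (9) give

$$P\le\exp\Big(-\frac{\kappa m\gamma(d_a+\eta,d_b)}{D+\beta}\Big)+r\exp(-q\eta^2m)$$

in both modes. The first term is at least $\exp(-m/(\alpha r))$, so the second is negligible in the stated limit. Let $\eta\to0$ and use Lemma 6 again. ∎

**Proof of the Corollary:** In an $\varepsilon$-separated environment, put $x=d_b-\varepsilon$, so that $D\le rx+1$. Fix $0<\eta\le\varepsilon/2$. For large $r$, we have $D+\beta\le r(x+\eta)$. Lemma 5 and (9) give

$$P\le\exp\Big(-\frac{\kappa m}{r\Lambda_\eta}\Big)+r\exp(-q\eta^2m),\qquad\Lambda_\eta=\max_{0\le x\le1-\varepsilon}\frac{x+\eta}{\gamma(x+\eta,x+\varepsilon)}.$$

For all $m\ge(1+\eta)\Lambda_\eta r\ln(1/\delta)/\kappa$, both terms are $o(\delta)$. By uniform continuity, $\Lambda_\eta\to\Lambda(\varepsilon)$ as $\eta\to0$. This proves the upper bound on $n^*$.

For the lower bound, apply (3) to the environment $(x+\varepsilon,x,\dots,x)$ with $x\in(0,1-\varepsilon)$ fixed. Here $D\sim rx$. Thus $P>\delta$ eventually if

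$$n\sim(1-\eta)\frac{x\,r^2\ln(1/\delta)}{\kappa\gamma(x,x+\varepsilon)}.$$

Let $\eta\to0$ and take the supremum over $x$.

Finally,

$$\mathrm{kl}(x,x+\varepsilon)=\int_x^{x+\varepsilon}\frac{u-x}{u(1-u)}\,du\ge\frac{\varepsilon^2}{2(x+\varepsilon)(1-x)}.$$

Since $1/\gamma\le1+1/\mathrm{kl}$, we get $\varepsilon^2\Lambda(\varepsilon)\le\max_x2x^2(1-x)+O(\varepsilon)=8/27+O(\varepsilon)$. The choice $x=2/3$ attains this limit. ∎

**Proof of the Proposition:** Put $h=n/2$ and fix an action $i$. Among the first $k\le h$ updates, let $k_j$ be the number whose path leaves the path to $i$ at height $j$. Then $y_j\ge-k_j/h$ and $\sum_jk_j\le k$. By (1),

$$rp_i^{(k)}\ge\prod_j(1-k_j/h)^e\ge1-k/h.$$

Every action therefore has $T_3\ge n/(4r)$ at update $h$. Lemma 4 does not depend on the resolutions. Apply it with $\theta=d_b-\varepsilon/2$ to $b$ and to the bad actions. Except with probability $r\exp(-\varepsilon^2n/(16r))$, no bad action is pursued at update $h$ or later.

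No halt is possible before update $h$. If the process continues forever, all probability eventually rests on actions that are pursued infinitely often, as in Lemma 5. Thus neither mode fails. ∎
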